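# The bottleneck β-assignment problem for all loads in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(S,T,E)$ be an $n$-vertex bipartite graph of jobs and workers with real edge weights. For a load limit $k$, let $b_k$ be the largest possible minimum edge weight of an assignment of all jobs in which no worker receives more than $k$ jobs. The bottleneck β-assignment problem asks for $b_k$ at the least feasible $k$. This paper gives a randomized algorithm that finds $b_k$ and an optimal assignment for *every* feasible $k$ in $O(n^2)$ expected time altogether. The algorithm runs on a word RAM, only compares weights, and errs with probability at most $1/n$. It calls a near-linear-time minimum-cost flow algorithm from a recent preprint. For a single $k$, which includes the classical bottleneck assignment problem, the $O(n^2)$ bound does not depend on that preprint. The bound is optimal when $|S|=|T|$.

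*Keywords:* Assignment; Bottleneck; Load balancing; Effective resistance; Matrix multiplication

## 1. Introduction

Chang and Ho [4] studied the following model. The vertices of a bipartite graph $G=(S,T,E)$ are jobs and workers, and an edge records that a worker can do a job. A *β-assignment* is a set $X$ containing exactly one edge at each job; we assume that one exists. Its load $\beta(X)$ is the largest degree of a worker in $X$, and $\beta(G)$ is the least possible load. Given real weights $w_e$, put

$$b_k=\max_{X:\ \beta(X)\le k}\ \min_{e\in X}w_e\qquad(\beta(G)\le k\le |S|).$$

The *cardinality problem* asks for $\beta(G)$, and the *bottleneck problem* asks for $b_{\beta(G)}$. The whole sequence $(b_k)$ is the exact trade-off between the load of the busiest worker and the quality of the worst-served job. Write $n=|S|+|T|$.

The algorithms of [4] solve both problems in $O(|S||E|)$ time. The cardinality problem was later studied under the name semi-matching [7,9]. For $k=1$, Gabow and Tarjan [8] obtained $O(|E|\sqrt{n\log n})$ time, and Pferschy [13] obtained expected quadratic time on random inputs. Binary search with modern flow algorithms [2,5,17] gives $n^2\log^{O(1)}n$ time on dense graphs. This paper solves the bottleneck problem in expected time $O(|S||T|)+n^{1+o(1)}$ on every input (Corollary 4.2). It then finds the entire trade-off in expected time $O(n^2)$ (Theorem 5.3).

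The dual solution is moved along a central path of a sampled variant of Vaidya's volumetric barrier [15]. Effective resistances certify that nearly all edges can be ignored at each step, and we prove that few edges *ever* lack a certificate. To find these edges we examine only previously unseen pairs, an idea of Larsen and Williams [11]. The unseen pairs are found by block counting in the manner of Chan and Williams [3]; see also [10]. No pair is listed twice, even over a sequence of shrinking graphs. Many thresholds and loads can therefore share the cost of reading the input.

The input is an $|S|\times|T|$ array, and the machine has words of $\Theta(\log n)$ bits. Weights are compared in unit time, with ties broken by position. Logarithms are natural, and $n$ is large. We use standard facts about electrical networks [12] and the following two results.

**(F)** A minimum-cost flow problem with $O(n)$ vertices, $m$ arcs and integer data bounded by $n^{O(1)}$ can be solved in expected time $O((m+n)\log^{c_0}n)$, where $c_0$ is an absolute constant [17]. Shortest paths in the residual network [1] give an optimal dual solution within the same bound.

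**(M)** Over a prime field $\mathbb F_p$, an $H\times H^{0.1}$ matrix can be multiplied by an $H^{0.1}\times H$ matrix with a straight-line program of $H^2\log^{O(1)}H$ operations, constructible in time polynomial in $H$ and $p$ [6,16].

All algorithmic statements below allow a failure event of probability $O(n^{-C})$, where the constant $C$ is as large as desired. Stopping after $n^4$ steps makes its contribution to the expected time negligible and keeps the total error below $1/n$. The constants are very large, and no claim of practical efficiency is made.

## 2. The pair listing problem

Call a number *small* if it is at most $2^{(\log\log n)^{O(1)}}$. Suppose every vertex has a label of $\log^{O(1)}n$ bits. Let $\Gamma$ be a given circuit of constant depth and size $\log^{O(1)}n$, with NOT gates and unbounded fan-in AND and OR gates. A pair $(u,v)\in S\times T$ is *accepted* if the value $\Gamma(u,v)$ on its two labels is 1.

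**Lemma 2.1.** *Divide $S$ into blocks of small length $\ell$, padding with jobs that are never accepted. Let $\omega_1,\dots,\omega_\ell$ be small positive integers and let $T'\subseteq T$. The sums $\sum_i\omega_i\Gamma(u_i,v)$, for all blocks $(u_1,\dots,u_\ell)$ and all $v\in T'$, can be computed in time $O(|S||T'|/\ell)+n^{1+o(1)}$.*

**Proof.** Put $\Omega=\sum_i\omega_i$. Following Razborov [14], replace each OR gate by $1-\prod_{j\le l}(1-L_j)$ over $\mathbb F_2$, where the $L_j$ are independent random subset sums of its inputs. Treat AND gates by duality. Each gate errs with probability at most $2^{-l}$. With $l=(\log\log n)^{O(1)}$ we obtain a random polynomial that has a small number of monomials and errs on any given pair with probability at most $1/(8\Omega)$.

Take $q=O(\Omega\log n)$ independent such polynomials $P_j$. By the Chernoff bound, at most $q/(4\Omega)$ of them err on any pair. The desired sum is then the integer nearest to $\Sigma/q$, where

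$$\Sigma=\sum_{i,j}\omega_iP_j(u_i,v)$$

and each $P_j(u_i,v)$ is read as the integer 0 or 1.

Choose the least $\kappa$ with $2^\kappa>q\Omega$. If $x$ monomials of $P_j$ take the value 1, then

$$P_j=\frac{1-(-1)^x}{2}\equiv\sum_{d=1}^{\kappa}(-2)^{d-1}\binom xd\pmod{2^\kappa}.$$

Here $\binom xd$ is the sum of all products of $d$ distinct monomials. Each product is a function of $u_i$ times a function of $v$. Thus $\Sigma$ is the residue modulo $2^\kappa$ of an inner product between a vector for the block and a vector for $v$. These vectors have small dimension $d_0$ and small nonnegative entries, and are constructed in $n^{1+o(1)}$ time.

Compute the inner products over a small prime $p$ exceeding all of them. Cut the product matrix into $H\times H$ tiles, where $H=d_0^{10}$. By (M), each entry costs $(\log\log n)^{O(1)}$ field operations. Run the program on $\Theta(\log n/\log p)$ tiles at once, by packing their operands into a word and using tables of size $O(\sqrt n)$. The arithmetic then costs $o(1)$ per entry, while packing and unpacking cost $O(1)$ per entry. Incomplete tiles add $n^{1+o(1)}$. □

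**Lemma 2.2.** *For any constant $c$ and any $T_0\subseteq T$, the $z$ accepted pairs of $S\times T_0$ can be listed in expected time $O(z+|S||T_0|/\log^c n)+n^{1+o(1)}$.*

**Proof.** Order $S$ at random, and let $Q$ be the least power of two that is at least $\log^c n$. Lemma 2.1, with $\ell=Q$ and unit weights, gives the number $z_v$ of accepted pairs at each worker $v$. Let $\ell_v\le Q$ be the largest power of two with $\ell_vz_v\le|S|$. Then

$$\sum_v|S|/\ell_v\le 2z+|S||T_0|/Q.$$

Choose $d=O(\log\log n)$ so that $2^d$ exceeds the time for $Q$ evaluations of $\Gamma$. Apply Lemma 2.1 to each class of workers with equal $\ell_v$, using the weights

$$\omega_i=\sum_{j=0}^d i^j(2Q^{d+1})^j.$$

A block sum now encodes the power sums, of orders 0 to $d$, of the accepted positions. If there are at most $d$ such positions, Newton's identities show that the sum determines them. They are read from a small precomputed table. Otherwise, evaluate $\Gamma$ on the whole block. This happens with probability at most $\binom{\ell_v}{d+1}(z_v/|S|)^{d+1}\le2^{-d}$, so its expected cost is $O(1)$ per block. □

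## 3. The cardinality β-assignment problem

Fix $k\le|S|$. A *partial assignment* has degree at most 1 at each job and at most $k$ at each worker. Let $\nu(G)$ be its maximum size. Suppose that every edge lies in $S\times T_0$, for a given nonempty $T_0\subseteq T$, or in a given list $Y$.

Put $D=n^3$ and $M=D+1$. For a vector $y$ indexed by the vertices, define

$$f(y)=\sum_{u\in S}y_u+k\sum_{v\in T}y_v,\qquad s_{uv}(y)=y_u+y_v-D.$$

By linear programming duality, $D\nu(G)$ is the minimum of $f(y)$ subject to $y\ge0$ and $s_e(y)\ge0$ for all edges $e$. The minimum is attained with $y\le D$.

Let $N=\lceil\log n\rceil^{20c_1}$, where the integer constant $c_1\ge6$ is chosen later. A *sample* $U$ consists of $N$ jobs and $N$ workers of $T_0$, drawn independently and uniformly. Repeated vertices count as distinct copies, and so does a vertex added to a sample. The algorithm draws a family $\mathcal U$ of independent samples, and "avg" denotes the average over $\mathcal U$. An edge is *sampled* if it occurs in some induced graph $G[U]$ with $U\in\mathcal U$. Let

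$$P=\{y\in[0,M]^{S\cup T}:\ s_e(y)\ge0\text{ for all edges},\ s_e(y)\ge1\text{ for sampled edges}\}.$$

Give each edge the resistance $s_e^6$. The *leverage* of an edge in a network is the effective resistance between its ends divided by its own resistance. Write $R_U$ for effective resistance in $G[U]$, and $\sigma_e=\sigma_e^U(y)$ for leverage there. Sums involving $\sigma_e$ run over the edges of $G[U]$. Define

$$\psi_U(y)=\frac16\log\sum_J\prod_{e\in J}s_e(y)^{-6},\qquad \psi=\operatorname{avg}\psi_U,$$

where $J$ ranges over the maximal spanning forests of $G[U]$. These functions are convex and nonincreasing in every slack. By Kirchhoff's theorem, $\sigma_e$ is the probability that $e\in J$ when $J$ is drawn in proportion to its term. Hence $\sum\sigma_e\le2N$.

**Lemma 3.1.** *Let $y,z\in P$, $r_e=s_e(z)/s_e(y)-1$ and $g(r)=((1+r)^{-6}-1)/6$. Then*

$$-\sum\sigma_e(y)\log(1+r_e)\le\psi_U(z)-\psi_U(y)\le\sum\sigma_e(y)g(r_e),\tag{1}$$

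$$\sum\left(\sqrt{\sigma_e(y)}-\sqrt{\sigma_e(z)}\right)^2\le6\left(\psi_U(y)+\psi_U(z)-2\psi_U\left(\tfrac{y+z}2\right)\right).\tag{2}$$

**Proof.** The left inequality of (1) is Jensen's inequality for the random forest. Let $B$ be the oriented edge–vertex incidence matrix with one column removed per component, and let $C_y=\operatorname{diag}(s_e(y)^{-6})$. Then $6\psi_U(y)=\log\det(B^TC_yB)$. Concavity of $\log\det$ gives the right inequality.

The matrix $Q_y=C_y^{1/2}B(B^TC_yB)^{-1/2}$ has orthonormal columns and row norms $\sqrt{\sigma_e(y)}$. Let $\kappa_i$ be the singular values of $Q_y^TQ_z$. Multiplying $Q_y$ and $Q_z$ on the right by suitable orthogonal matrices preserves row norms and makes their squared Frobenius distance $2\sum(1-\kappa_i)$. The left side of (2) is therefore at most

$$2\sum(1-\kappa_i)\le-2\log\det(Q_y^TQ_z).$$

Expanding the determinant and using $(C_yC_z)^{1/2}\succeq C_{(y+z)/2}$ gives (2). □

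For $\tau>0$, let $y_\tau$ minimize $\Psi_\tau=\tau f+\psi$ on $P$. The *gap* of $y$ is $\gamma_\tau(y)=\Psi_\tau(y)-\Psi_\tau(y_\tau)$.

**Lemma 3.2.** *If $\tau'=(1+\eta)\tau$ and $0<\eta\le1/2$, then $\gamma_{\tau'}(y)\le3\gamma_\tau(y)+2N\eta^2$.*

**Proof.** Let $z=y_{\tau'}$ and $x=(y+z)/2$. Put $A=\psi(y)-\psi(x)$ and $A'=\psi(z)-\psi(x)$. Since $\tau(f(y)-f(x))+A\le\gamma_\tau(y)$, we have

$$\gamma_{\tau'}(y)\le2(1+\eta)\gamma_\tau(y)-(1+2\eta)A-A'.$$

The relative changes of slack from $x$ to $y$ and to $z$ are $r_e$ and $-r_e$. Apply (1) at $x$, and use

$$(1+2\eta)\log(1+r)+\log(1-r)\le2\eta r-r^2\le\eta^2.\qquad □$$

For a vector $\Delta$ and an edge $e=uv$, write $\Delta_e=\Delta_u+\Delta_v$. The next lemma shows that one sample controls the movement of every vertex.

**Lemma 3.3.** *Suppose all edges have positive slack at $y$, and $r_e=\Delta_e/s_e\ge-1$ for all edges. Suppose also that*

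$$\mathcal E_U(\Delta):=\sum\sigma_e\min(r_e^2,1)\le N^{-3/8}.$$

*If $v\in S\cup T_0$ and $a\in U$ are on the same side and $R=R_{U+v}(v,a)$ is finite, then $\Delta_v-\Delta_a\ge-3(NR)^{1/6}$.*

**Proof.** Delete from $G[U+v]$ the edges of $G[U]$ with $|r_e|>1$. Under any potential, an edge $e$ carries at most a fraction $\sigma_e$ of the energy of $G[U]$. The deleted edges have total leverage below $1/2$, so effective resistances at most double.

Send a unit current from $v$ to $a$ in the remaining network, and orient the edges so that $i_e\ge0$. Then $\sum i_e^2s_e^6\le2R$. By reciprocity and the maximum principle, the voltage across an edge is at most the effective resistance between its ends. Thus $i_e\le2\sigma_e$ on $G[U]$.

Rank the vertices of the component by potential, and let $d_e$ be the difference between the ranks of the ends of $e$. Each cut between consecutive ranks carries current at most 1, so $\sum i_ed_e\le2N$. Also $\sum1/d_e=O(N\log N)$, because the graph is simple. Hölder's inequality gives

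$$\sum i_es_e^2\le\Big(\sum i_e^2s_e^6\Big)^{1/3}\Big(\sum i_ed_e\Big)^{1/3}\Big(\sum\frac1{d_e}\Big)^{1/3}=O\big((RN^2\log N)^{1/3}\big).$$

By the Cauchy–Schwarz inequality,

$$\sum_{e\not\ni v}i_e|\Delta_e|\le\Big(\sum i_es_e^2\Big)^{1/2}(2N^{-3/8})^{1/2}\le(NR)^{1/6},$$

since $1/3-3/16<1/6$. The at most $N$ currents leaving $v$ sum to 1, so

$$\sum_{e\ni v}i_es_e\le(2R)^{1/6}\Big(\sum_{e\ni v}i_e^{4/5}\Big)^{5/6}\le(2NR)^{1/6}.$$

Finally, conservation of current gives $\Delta_v-\Delta_a=\sum\pm i_e\Delta_e$. The sign is positive on edges directed out of the side of $v$. These include the edges at $v$, where $\Delta_e\ge-s_e$. The last two estimates now prove the lemma. □

Fix the parameters

$$K=6N^{1/4},\quad \eta=N^{-0.7},\quad h=\lceil2\log_2N\rceil,\quad \lambda=\log^{-2}n,\quad \delta=n^{-13},\quad \zeta=n^{-10}.$$

The iterates will have coordinates in $\delta\mathbb Z$ and positive slack on every edge. Let $\rho_U(v,a)$ be $3(NR_{U+v}(v,a))^{1/6}$ rounded up to a multiple of $\delta$. We say that $U$ *clears* a pair $e\in S\times T_0$ if its ends can be named $u,v$, in either order, so that

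$$s_{ua}+\rho_U(v,a)\le Ks_e\quad\text{for some neighbor }a\in U\text{ of }u.\tag{3}$$

Let $\sigma^+_{uv}$ be the leverage of $uv$ in $G[U+u+v]$, or 0 if $uv$ is not an edge. Let $\sigma^+(u)$ be the total leverage of the edges at $u$ in $G[U+u]$.

**Lemma 3.4.** *If $U$ does not clear the edge $e=uv$, then either $\sigma_e^+>1/2$, or both $\sigma^+(u)$ and $\sigma^+(v)$ exceed $\sqrt N$.*

**Proof.** Suppose that $\sigma_e^+\le1/2$ and $\sigma^+(u)\le\sqrt N$. In $G[U+u+v]-e$, let $p_a$ be the probability that the random walk from $a$ reaches $v$ before $u$. The effective conductance between $u$ and $v$ in this network is

$$\sum_a s_{ua}^{-6}p_a\ge s_e^{-6},\tag{4}$$

where $a$ runs over the neighbors of $u$ in $U$.

Give a walk the weight equal to the product of its edge conductances divided by the product of the weighted degrees of its interior vertices. Let $W_v$ and $W_u$ be the total weights of the walks from $a$ to $v$ and to $u$, respectively, whose interiors avoid $\{a,u,v\}$. Then $p_a=W_v/(W_u+W_v)$. The denominator is the effective conductance between $a$ and $\{u,v\}$, which is at least $1/R_{U+u}(u,a)$. Deleting $u$ only lowers degrees, so $W_v\le1/R_{U+v}(v,a)$. Hence

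$$p_a\le R_{U+u}(u,a)/R_{U+v}(v,a).$$

The neighbors with $s_{ua}^6>2Ns_e^6$ contribute at most $s_e^{-6}/2$ to (4). Moreover,

$$\sum_as_{ua}^{-6}R_{U+u}(u,a)=\sigma^+(u)\le\sqrt N.$$

Some neighbor therefore has both $s_{ua}^6\le2Ns_e^6$ and $R_{U+v}(v,a)\le2\sqrt N s_e^6$. Since $\delta\le s_e$, it satisfies (3). □

Let $\varphi$ interpolate $g$ linearly at 0 and at $\pm2^{-j}$ for $1\le j\le\lceil7\log_2n\rceil$, and let $\varphi$ be constant on $[1/2,\infty)$. On $[-1/2,\infty)$ it is convex, nonincreasing and at least $g$. Given $y$, a store $Z$ of pairs, and $h$ members drawn from $\mathcal U$, consider the following problem.

Minimize

$$\Phi(\Delta)=\tau f(\Delta)+\operatorname{avg}\sum\sigma_e\varphi(\Delta_e/s_e)$$

subject to

$$0\le y+\Delta\le M,\qquad s_e+\Delta_e\ge1\quad\text{for sampled edges},\tag{5}$$

$$\Delta_e\ge-s_e/(2K)\quad\text{for edges that lie in }Z,\text{ are sampled, or meet a drawn member},\tag{6}$$

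$$\Delta_v-\Delta_a\ge-\rho_U(v,a)/(2K)\quad\text{for drawn }U\text{ and }v,a\text{ as in Lemma 3.3}.\tag{7}$$

After the workers' variables are negated, all constraints and all nonlinear terms involve differences of variables. This is the dual of a minimum-cost flow problem with $O(|Z|)+(n+|\mathcal U|)\log^{O(1)}n$ arcs. The bounds and breakpoints have a common denominator $n^{O(1)}$. Rounding the objective coefficients to $O(\log n)$ bits, (F) finds a feasible $\Delta$ whose value is within $\zeta/3$ of the minimum.

> **Algorithm Partial**
>
> **Input:** $G$, $k$, $T_0$ and a store $Z\supseteq Y$.
> **Output:** A maximum partial assignment.
>
> 1. Draw $\mathcal U$. Set every coordinate of $y$ to $M$, and set $\tau\leftarrow n^{-16}$.
> 2. While $\tau<1$, set $\tau\leftarrow(1+\eta)\tau$ and repeat the following round $\lceil K\log^4n\rceil$ times.
>    - (a) Draw $h$ members of $\mathcal U$ independently. Add to $Z$ every edge in $S\times T_0$ that none of them clears.
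>    - (b) Minimize $\Phi$ subject to (5)–(7), within $\zeta/3$.
>    - (c) Replace $y$ by $y+\Delta$, rounded up to multiples of $\delta$.
> 3. Perform (a) once more. Let $G'$ consist of the edges that are sampled or lie in $Z$. Output a maximum partial assignment of $G'$.

Step (a) is performed $t=O(N^{0.95}\log^5n)\le N$ times. We take $|\mathcal U|=ntN^2\lceil\log n\rceil^2$.

**Lemma 3.5.** *A round keeps $y$ in $P$ and keeps all edge slacks positive. If the gap before the round is $\gamma\le N^{-0.39}$, the gap afterwards is at most $\gamma+\zeta$. With probability at least $1/2$, it is at most $(1-\lambda/(2K))\gamma+\zeta$.*

**Proof.** An edge $e=uv$ not covered by (6) is cleared by a drawn member. By (3), (6) and (7),

$$\Delta_e=\Delta_{ua}+(\Delta_v-\Delta_a)\ge-s_e/2.$$

This proves feasibility. By (1), $\Psi_\tau(y+\Delta)-\Psi_\tau(y)\le\Phi(\Delta)$. Rounding up does not increase $\psi$, and increases $\tau f$ by at most $2n^2\delta\le\zeta/3$. Since $\Delta=0$ is feasible, the first bound on the gap follows.

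For the second bound, we claim that some absolute constant $\epsilon>0$ satisfies

$$\varphi(\lambda r)+\epsilon\min(\lambda^2r^2,1)\le-\lambda\log(1+r)+\delta\qquad(-1<r\le2M).\tag{8}$$

The nodes are geometric, so $\varphi(x)\le-x+Cx^2+\delta$ on $[-1/2,1/2]$ for an absolute constant $C$. Put $x_0=1/(4C+4)$ and $\epsilon=x_0/2$. There are three cases.

- If $r\le1$, use $\log(1+r)\le r-r^2/4$ and $\lambda\le x_0$.
- If $r>1$ and $\lambda r\le x_0$, the left side is at most $-3\lambda r/4+\delta$, while $\log(1+r)\le3r/4$.
- If $\lambda r>x_0$, the left side is at most $-x_0/4+\delta$, while $\lambda\log(1+r)=o(1)$.

Let $\Delta^*=\lambda(y_\tau-y)$. By (8) and the left inequality of (1),

$$\Phi(\Delta^*)+\epsilon\operatorname{avg}\mathcal E_U(\Delta^*)\le-\lambda\gamma+\zeta/3.$$

Also $\Phi(\Delta^*)\ge-\gamma$, since $y+\Delta^*\in P$. Hence $\operatorname{avg}\mathcal E_U(\Delta^*)\le(\gamma+\zeta)/\epsilon$. By Markov's inequality, with probability at least $1/2$ every drawn member satisfies

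$$\mathcal E_U(\Delta^*)\le2h(\gamma+\zeta)/\epsilon\le N^{-3/8}.$$

In that case $\Delta^*/(2K)$ satisfies (7) by Lemma 3.3, and it satisfies (5) and (6) because $y,y_\tau\in P$. By convexity its value is at most $-\lambda\gamma/(2K)+\zeta/3$. □

**Theorem 3.6.** *Algorithm Partial returns a maximum partial assignment of $G$.*

**Proof.** The initial point maximizes every slack, so it minimizes $\psi$ and has gap at most $n^{-9}$. Suppose this bound holds before $\tau$ is increased. By Lemma 3.2 the gap becomes at most $3n^{-9}+2N^{-0.4}$. By Lemma 3.5 it stays below $N^{-0.39}$ during the ensuing rounds. By the Chernoff bound, at least a third of these rounds contract it, which brings it below $n^{-9}$ again. Thus the final $y$ has gap at most $n^{-9}$, with $\tau\ge1$.

An edge $e$ outside $G'$ is cleared at the final $y$. In (3), the vertex $a$ has at most $N$ edges in $G[U+v]$, all of conductance at most 1. Hence $R_{U+v}(v,a)\ge1/N$, and so $s_e(y)\ge1/K$.

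Let $y'\le D$ be an optimal dual solution for $G'$. Put $z=y'+\mathbf1$, $\theta=1/(2KM)$ and $x=y+\theta(z-y)$. For edges outside $G'$ we have $s_e(x)\ge(1-\theta)/K-\theta M\ge0$, so $x\in P$. Each sampled slack retains at least a fraction $1-\theta$ of its value, so $\psi(x)-\psi(y)\le4N\theta$. The gap bound gives

$$\tau\theta(f(y)-f(z))\le4N\theta+n^{-9}.$$

Therefore

$$D\nu(G)\le f(y)\le f(y')+n^2+4N+1<D(\nu(G')+1),$$

and $\nu(G')=\nu(G)$. □

The running time depends on the following bound, which counts all rounds together.

**Lemma 3.7.** *The expected number of edges added to $Z$ by Algorithm Partial is $O(|S||T_0|\log^2n/N)$.*

**Proof.** Let $y^1,\dots,y^t$ be the points at which (a) is performed, and put $L_U=\sum_e\max_i\sigma_e(y^i)$. By (2) and the minimality of $y_\tau$,

$$\operatorname{avg}\sum\left(\sqrt{\sigma_e(y)}-\sqrt{\sigma_e(y_\tau)}\right)^2\le6\gamma_\tau(y)\qquad(y\in P).\tag{9}$$

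For consecutive values $\tau,\tau'$, Lemma 3.2 gives $\gamma_{\tau'}(y_\tau)\le2N\eta^2$. By (9) and the Cauchy–Schwarz inequality,

$$\operatorname{avg}\sum|\sigma_e(y_\tau)-\sigma_e(y_{\tau'})|\le\sqrt{12N\eta^2}\sqrt{8N}\le10N\eta.$$

There are $O(\eta^{-1}\log n)$ values of $\tau$, so $\operatorname{avg}\sum_e\max_\tau\sigma_e(y_\tau)=O(N\log n)$. For each iterate and its value of $\tau$,

$$\sigma_e(y^i)\le2\sigma_e(y_\tau)+2\left(\sqrt{\sigma_e(y^i)}-\sqrt{\sigma_e(y_\tau)}\right)^2.$$

By (9), the last terms contribute at most $12tN^{-0.39}$ in total. Hence

$$\operatorname{avg}L_U=O(N\log n).\tag{10}$$

We next pass from the samples to the whole graph. Fix any sequence of $t$ grid points with positive edge slacks. Consider four functions of $U$ with values in $[0,1]$:

- the number $L_U/N^2$;
- the mean of $\max_i\sigma^+_{uv}(y^i)$ over $S\times T_0$;
- the mean of $\max_i\sigma^+(u)/N$ over $u\in S$;
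- the same mean over $T_0$.

For a random sample, the expectation of each of the last three is at most that of the first. Indeed, for each added random vertex, delete one vertex of $U$ on the same side. This cannot decrease the leverages in question, and the result is again distributed as a sample.

There are $\exp(O(nt\log n))$ possible sequences. By Hoeffding's inequality and the size of $\mathcal U$, all four averages lie within $1/N$ of their expectations for all sequences simultaneously. By (10), all four averages are therefore $O(\log n/N)$ for the actual sequence.

Call an edge *weak* if, at some $y^i$, fewer than half of the members of $\mathcal U$ clear it. For such an edge, one alternative of Lemma 3.4 holds for at least a quarter of the members. By Markov's inequality, the first alternative accounts for a fraction $O(\log n/N)$ of the pairs. In the second, each end belongs to a set containing a fraction $O(\log n/\sqrt N)$ of its side. Thus $O(|S||T_0|\log^2n/N)$ edges are weak.

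An edge currently cleared by at least half of $\mathcal U$ is added with probability at most $2^{-h}\le N^{-2}$. Over $t\le N$ executions of (a), such edges contribute at most $|S||T_0|/N$ in expectation. □

**Corollary 3.8.** *For every constant $c$ there is a constant $c'$ with the following property. Let $m\ge|S||T_0|$ and $|Y|\le m/\log^{c'}n$. Suppose $q\le\log^cn$ edge sets $E_i\subseteq Y\cup(S\times T_0)$ and load limits $k_i$ are presented adaptively. Suppose that membership in $E_i$ can be tested in constant time and that*

$$E_{i+1}\setminus Y\subseteq E_i.\tag{11}$$

*Then maximum partial assignments for all $q$ instances can be found in total expected time $O(m)+n^{1+o(1)}$.*

**Proof.** Run Algorithm Partial on each instance, with a fresh family $\mathcal U$ but a common store $Z$, initially $Y$.

Each execution of (a) defines a predicate on $S\times T_0$, namely that no drawn member clears the pair. Inequality (3) compares $s_{ua}-Ky_u$ with $K(y_v-D)-\rho_U(v,a)$, and each of these depends on only one end of the pair. Missing edges and infinite values can be represented by large numbers. The predicate is thus a conjunction of $2hN$ comparisons of $O(\log n)$-bit numbers. These numbers and all leverages in the samples are computed exactly in $n\log^{O(1)}n$ time.

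Use Lemma 2.2 to list the pairs that satisfy the current predicate and no earlier one, including those of earlier instances. This condition has a circuit of constant depth and polylogarithmic size. Insert each listed pair into $Z$ if it is an edge of the current graph.

This implements (a). By (11), a current edge outside $Y$ belonged to every earlier graph, so it was inserted when it first satisfied a predicate. No pair is listed twice. With the constant in Lemma 2.2 large enough, all the listing therefore costs $O(m)+n^{1+o(1)}$.

Take $c'=20c_1+1$. By Lemma 3.7, the expected final size of $Z$ is $O(qm\log^2n/N)$. The $qt$ flow computations cost

$$O\left(mq^2N^{-0.05}\log^{c_0+7}n\right)+n^{1+o(1)}.$$

It suffices to choose $c_1\ge2c+c_0+7$. □

In particular, binary search on $k$ finds $\beta(G)$ in expected time $O(|S||T|)+n^{1+o(1)}$.

## 4. The bottleneck β-assignment problem

Binary search on the weight threshold would violate (11). Instead, we sweep upward through coarse thresholds, and then search within intervals whose edges are listed explicitly.

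Let $I$ be an interval of $q\le\log^cn$ feasible loads. For $k\in I$, let $F_k\subseteq E$ contain an optimal assignment for load $k$. Suppose these sets shrink as $k$ grows and lie in $Y_0\cup(S\times T_0)$, where $Y_0$ is a given list. Suppose also that the number $q_e$ of sets containing a pair $e$ is available in constant time. Let $F=F_{\min I}$ and $m\ge|S||T_0|$.

> **Algorithm Batch**
>
> **Input:** $I$, the sets $F_k$, $T_0$ and $Y_0$.
> **Output:** $b_k$ and an optimal assignment for every $k\in I$.
>
> 1. Draw $L$ random pairs from $S\times T_0$. The weights of those in $F$ divide the real line into half-open *buckets*.
> 2. Take these weights in increasing order. For each weight $W$ and each $k\in I$, test whether the edges of $F$ of weight at least $W$ admit a β-assignment of load at most $k$. This locates the bucket $B_k$ containing $b_k$.
> 3. Let $Y$ consist of $Y_0$ and, for each $k$, the edges of $F_k$ with weight in $B_k$. Sort $Y$.
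> 4. For $k\in I$ in increasing order, find $b_k$ in $F_k$ by binary search among its edges in $B_k$.

**Theorem 4.1.** *For every constant $c$ there are a constant $c''$ and a choice $L=\log^{O(1)}n$ such that, if $|Y_0|\le m/\log^{c''}n$, Algorithm Batch is correct and takes expected time*

$$O\Big(m+\sum_e\log(1+q_e)\Big)+n^{1+o(1)}.$$

**Proof.** Both $F$ and $F_k$ have optimum $b_k$ for load $k$, so the output is correct.

Step 4 involves $O(q\log n)$ instances. Let $c'$ be the corresponding constant of Corollary 3.8. With high probability, every bucket contains $O(m\log n/L)$ edges of $F\cap(S\times T_0)$. Choose $L$, and then $c''$, so that $|Y|\le m/\log^{c'}n$.

Step 2 involves at most $qL$ instances with shrinking edge sets. After increasing $c''$ if necessary, Corollary 3.8 applies to it with the list $Y_0$.

The buckets $B_k$ are nondecreasing in $k$. In Step 3, an edge $e$ is therefore classified by binary search among the first $q_e$ of them, in $O(1+\log(1+q_e))$ time. Sorting $Y$ costs $O(m)$.

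In Step 4 the sets $F_k$ shrink, and the threshold can decrease only within the current bucket. Any edge gained in this way lies in $Y$. Thus (11) holds, and a second application of Corollary 3.8 completes the proof. □

Taking $T_0=T$, $F=E$ and a single load gives the following.

**Corollary 4.2.** *For any one feasible $k$, and in particular for $k=\beta(G)$, an optimal bottleneck assignment can be found in expected time $O(|S||T|)+n^{1+o(1)}$, with error probability at most $1/n$.*

Only polylogarithmically many flow problems are solved here. If (F) is replaced by the $(m+n^{3/2})\log^{O(1)}n$ algorithm of [2], the additive term becomes $n^{3/2}\log^{O(1)}n$. So the $O(n^2)$ bound for a single load does not depend on [17].

## 5. The bottleneck β-assignment problem for all loads

Two reductions make the larger loads cheap. Both use the min–max theorem of [4, Corollary 2.4]: load $k$ is infeasible exactly when some set $A$ of jobs has fewer than $|A|/k$ neighbors.

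Let $d_k$ be the least power of two that is at least $|S|/k$. Let $E^k$ contain the $d_k$ heaviest edges at each job, or all its edges if there are fewer. Repeated median selection groups the edges of all jobs by dyadic rank in $O(n^2)$ time. After this, $E^k$ can be listed in $O(n^2/k)$ time.

**Lemma 5.1.** *The set $E^k$ contains an optimal assignment for load $k$.*

**Proof.** Otherwise, in the edges of $E^k$ of weight at least $b_k$, some set $A$ has fewer than $|A|/k\le d_k$ neighbors. No job of $A$ has then lost an edge of weight at least $b_k$. This contradicts the definition of $b_k$. □

**Lemma 5.2.** *Let $X$ be optimal for load $k_0\ge2q$, and let $I\subseteq[k_0-q,k_0-1]$ be an interval of feasible loads. Let $T_0$ contain every worker of degree greater than $k_0/2$ in $X$. Put $\ell=\lceil4qn/k_0^2\rceil$. Let $Y_0$ consist of $X$ and, for each job, its $\ell$ heaviest edges of $E^{\min I}$ to workers outside $T_0$. Then*

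$$F=Y_0\cup(E\cap(S\times T_0))$$

*contains an optimal assignment for every $k\in I$.*

**Proof.** Suppose that, in the edges of $F$ of weight at least $b_k$, a set $A$ has neighborhood $B$ with $|A|>k|B|$. These edges include $X$, since $b_{k_0}\ge b_k$. Counting the edges of $X$ at $A$ gives

$$k|B|<|A|\le k_0|B|-\frac{k_0}2|B\setminus T_0|.$$

As $|B|<n/k\le2n/k_0$, it follows that $|B\setminus T_0|<2q|B|/k_0\le\ell$. Hence no job of $A$ has lost an edge of $E^{\min I}$ of weight at least $b_k$. Since $E^{\min I}\supseteq E^k$, this contradicts Lemma 5.1. □

Put $q=\lceil\log^2n\rceil$, and let $c''$ be the constant of Theorem 4.1 for batches of this length. Put $k_1=\lceil n^{0.9}\rceil$ and $k_2=\lceil\log^{c''+3}n\rceil$.

> **Algorithm Tradeoff**
>
> **Input:** $G$ with real edge weights.
> **Output:** $b_k$ and an optimal assignment $X_k$ for every feasible $k$.
>
> 1. Find $\beta(G)$ and the sets $E^k$. Set $k_0\leftarrow|S|$, and let $X_{k_0}$ give every job its heaviest edge.
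> 2. While $k_0>\max(\beta(G),k_1)$, remove one job from each worker of degree $k_0$, and decrease $k_0$ by one. Reinsert these jobs one at a time, along augmenting paths in $E^{k_1}$ whose lightest new edge is as heavy as possible. Call the result $X_{k_0}$.
> 3. While $k_0>\max(\beta(G),k_2)$, let $I$ be the feasible loads in $[k_0-q,k_0-1]$. Call Algorithm Batch with every $F_k$ equal to the set $F$ of Lemma 5.2. Set $k_0\leftarrow\min I$.
> 4. Call Algorithm Batch on the remaining feasible loads, with $F_k=E^k$, $T_0=T$ and $Y_0=\emptyset$.

**Theorem 5.3.** *Using (F), Algorithm Tradeoff finds $b_k$ and an optimal assignment for every feasible $k$ in $O(n^2)$ expected time, with error probability at most $1/n$.*

**Proof.** Consider Step 2 with the new load $k$. The retained edges have weight at least $b_{k+1}\ge b_k$. By Lemma 5.1, every exposed job has an augmenting path in $E^{k_1}$ using only weights at least $b_k$. Hence the new assignment is optimal.

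These paths are found by the threshold search of [4], organized by workers. For workers $j,j'$, keep a heap of the edges to $j'$ from jobs assigned to $j$; only nonempty heaps are stored. For each $j$, keep its heaps in a search tree ordered by their maxima. At most $n^{0.1}$ workers are saturated, and only these are scanned. A scan of $j$ needs only its first $\lfloor n^{0.1}\rfloor+1$ heaps, since these either exhaust the tree or include an unsaturated worker.

An augmentation moves $O(n^{0.1})$ jobs, each with $O(n^{0.1})$ edges. Searching and updating thus take $n^{0.2}\log^{O(1)}n$ time per augmentation. There are $O(n^{1.1})$ augmentations in all. Step 2 therefore takes $O(n^2)$ time, including the time to write its assignments.

Step 3 is correct by Lemma 5.2. Take $T_0$ to be exactly the workers required there, or any one worker if there are none. Put $m=2n^2/k_0\ge|S||T_0|$. The list $Y_0$ is built by selection in $O(m)$ time. Since $k_2<k_0\le k_1$,

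$$|Y_0|\le4qn^2/k_0^2+2n\le m/\log^{c''}n.$$

By Theorem 4.1, one batch costs $O((n^2/k_0)\log q)+n^{1+o(1)}$. Successive batches have values of $k_0$ differing by $q$, so the total is

$$O\left(\frac{n^2\log n\,\log q}{q}\right)+n^{1.9+o(1)}=o(n^2).$$

Step 4 is correct by Lemma 5.1 and involves at most $k_2$ loads. The edge of rank $r$ at a job lies in $E^k$ only if $k<2n/r$. Consequently

$$\sum_e\log(1+q_e)\le n\sum_{r\le2n}\log(1+2n/r)=O(n^2).$$

By Theorem 4.1 with $m=n^2$, this step takes $O(n^2)$ expected time. So does Step 1, by Corollary 3.8. □

The bound cannot be improved when $|S|=|T|$. If every job has a single edge at an independent random position in its row, then finding even one β-assignment with constant probability requires reading $\Omega(n^2)$ entries of the array.
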